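\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Sharp Tail Conditions for Testing $m$th-degree\\ Inverse Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how heavy the tails of nonnegative incomes may be in a test of inverse stochastic dominance of fixed degree $m\ge3$ and level below $1/2$. Consider two independent samples of size $n$ from survival functions bounded by an envelope $H$. For downward dominance, pointwise size control is compatible with root-$n$ local power if and only if $H(x)=O(x^{-2/3})$. Under any heavier envelope, every test with such power at smooth, bounded distributions rejects some fixed true null with probability tending to one along a subsequence. At nulls with nontrivial contact sets and nonconstant incomes, the bootstrap test of Jiang, Sun and Hu is valid up to this bound, even where its empirical process is not tight. Its local power can be retained under finite sample size control if and only if $H(x)=o(x^{-2/3})$. For upward dominance, we construct a test that has finite sample size control for all distributions and is asymptotically equivalent to theirs wherever their size result applies.
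\end{abstract}

\section{Introduction}

Inverse stochastic dominance \citep{muliere1989} can rank income distributions that second-degree dominance leaves unranked. \citet{aaberge2021} distinguish an upward family of criteria, which stresses low incomes, from a downward family, which stresses high incomes. \citet{andreoli2018} tests inverse dominance at finitely many ranks. \citet{jiang2023} give a bootstrap test that uses all ranks, for both families and every degree $m\ge3$. They prove consistency, and pointwise size control at nulls with a nondegenerate limit. They assume positive continuous densities and $2+\epsilon$ finite moments, but observe in simulations that size is still controlled when the variance is infinite.

We ask how far these conclusions can be extended, by their test or by any other. Suppose that the survival functions are bounded by an envelope $H$, that we have two independent samples of size $n$, and that the level is below $1/2$. For downward dominance there are three thresholds, none of which depends on $m$.
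\begin{enumerate}[label=(\roman*)]
\item A consistent test with pointwise size control exists if and only if $\int_0^\infty H(x)^2\dd x<\infty$. The best rate at which such a test can detect violations is then
\[
n^{-1/2}+\int_0^\infty\min\{H(x),1/n\}^2\dd x .
\]
\item The rate $n^{-1/2}$ is attainable if and only if $H(x)=O(x^{-2/3})$. Throughout this range, the unmodified bootstrap test controls size at nulls with nontrivial contact sets and nonconstant incomes.
\item Finite sample size control can be had with no loss of local power, relative to the bootstrap test, if and only if $H(x)=o(x^{-2/3})$.
\end{enumerate}
Local power is evaluated only at smooth distributions with bounded support. A test that has to be valid under heavy tails, even in the pointwise sense, therefore loses power on data that have no tail at all. Upward dominance behaves differently. For independent samples, we give a test that has level $\alpha$ at all sample sizes and all distributions on $[0,\infty)$, and is consistent against every alternative. It is asymptotically equivalent to the bootstrap test wherever the size result of \citet{jiang2023} applies.

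The closest earlier work is \citet{beare2026}. For a survival function $S$ with $\int_0^\infty S^2<\infty$, let $K(x)=\int_0^xS$. Their results for the Alexiewicz norm show that the root-$n$ process underlying third-degree dominance is tight if and only if $E[K(X)^2]<\infty$, in which case the bootstrap is consistent. This condition follows from $E[X^{2/3}]<\infty$ and implies $S(x)=o(x^{-2/3})$. The exponent $2/3$ is thus already known as a threshold for weak convergence, and we use the same linearization and truncation as they do. Their condition does not settle the testing problem. It fails for $S(x)\asymp x^{-2/3}(\log x)^{-\gamma}$ with $0\le\gamma\le1/3$, where we show that the downward test remains valid. Failure of tightness also leaves open whether some other test works. We show that beyond $O(x^{-2/3})$ one does for upward dominance, and none does at the root-$n$ rate for downward dominance. For single statistics, normal approximation and bootstrap validity without a finite variance are studied by \citet{mason1992} and \citet{hall1990}, respectively.

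Our lower bounds start from the idea of \citet{bahadur1956} of hiding a small mass far in the tail. That idea by itself rules out only uniform size control. We hide mass in a way that returns the pair exactly to the boundary of the null, with an interval of contact, so that the step can be repeated indefinitely. Pointwise impossibility results for hypotheses about means appear in \citet{dembo1994}. Our finite sample test uses a first-stage confidence set, as in \citet{berger1994} and \citet{romano2014}. \citet{romano2000} combine finite sample validity with asymptotic efficiency in this way for the mean of a bounded variable. See \citet{arnold2026} for nonasymptotic tests of ordinary stochastic dominance.

\emph{\textbf{Notation.}} We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The supremum norm is $\Vert\cdot\Vert_\infty$, weak convergence is $\leadsto$, and total variation distance is $\mathrm{TV}$. Smooth means infinitely differentiable. For bootstrap quantities, $o_p$ and $O_p$ refer to the joint law of the data and the resampling. Throughout, $m\ge3$ and $\alpha\in(0,1/2)$ are fixed.

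\section{Hypotheses and Tail Envelopes}

Let $F_1$ and $F_2$ be CDFs on $[0,\infty)$, with survival functions $S_j=1-F_j$ and quantile functions $Q_j$. For $p,s\in[0,1]$, define
\[
g_p^u(s)=\frac{(p-1+s)_+^{m-1}}{(m-1)!}\quad\text{and}\quad
g_p^d(s)=\int_0^s\frac{(1-p)^{m-2}-(1-p-v)_+^{m-2}}{(m-2)!}\dd v .
\]
For $w\in\{u,d\}$, let
\[
\Lambda_j^w(p)=\int_0^\infty g_p^w(S_j(x))\dd x=\int_0^1(g_p^w)'(1-v)\,Q_j(v)\dd v\in[0,\infty].
\]
When the means are finite, $\Lambda_j^u$ and $\Lambda_j^d$ are the functions $\Lambda_j^m$ and $\tilde\Lambda_j^m$ of \citet{jiang2023}. The null hypotheses of upward ($w=u$) and downward ($w=d$) dominance are
\[
\mathrm H_0^w:\ \Lambda_2^w(p)\le\Lambda_1^w(p)\text{ for all }p\in[0,1].
\]
When both functions are finite, we write $\phi^w=\Lambda_2^w-\Lambda_1^w$ and call $B_0=\{p:\phi^w(p)=0\}$ the contact set. We drop $w$ when it is clear from the context.

For both families, $g_p(0)=g_p'(0)=0$, and $g_p'$ is nondecreasing and $1$-Lipschitz. Hence
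\begin{equation}\label{eq.g}
0\le g_p'(s)\le s\quad\text{and}\quad 0\le g_p(v)-g_p(s)-g_p'(s)(v-s)\le (v-s)^2/2 .
\end{equation}
In the downward case, $g_p'(s)$ is continuous and nonincreasing in $p$, and vanishes at $p=1$. It is concave in $s$, so that
\begin{equation}\label{eq.glower}
(g_p^d)'(s)\ge s\,(1-p)^{m-2}/(m-2)! .
\end{equation}

\begin{definition}
An envelope is a nonincreasing function $H:[0,\infty)\to(0,1]$ that equals one on $[0,x_0]$ for some $x_0>0$. Given an envelope, let
\[
\mathcal P(H)=\{F:1-F\le H\}\quad\text{and}\quad b_H(y)=\int_0^\infty\min\{H(x),1/y\}^2\dd x,\quad y\ge1 .
\]
\end{definition}
The quantity $b_H(n)$ measures the contribution to $\Lambda_j^d$ of incomes that are too rare to appear in $n$ observations. It is finite if and only if $\int_0^\infty H^2<\infty$. The envelope $H\equiv1$ imposes no restriction.

\section{Test Formulation}

We observe i.i.d.\ samples $\{X_i^j\}_{i=1}^{n_j}$ from $F_j$, whose sizes depend on an index $n$. Put $T_n=n_1n_2/(n_1+n_2)$.

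\begin{assumption}\label{ass.data}\citep{jiang2023} One of the following holds.
\begin{enumerate}[label=(\roman*)]
\item The two samples are independent, $T_n\to\infty$, and $n_1/(n_1+n_2)$ converges.
\item We have $n_1=n_2=n$, the pairs $(X_i^1,X_i^2)$ are i.i.d., and the maximal correlation between $X_i^1$ and $X_i^2$ is less than one.
\end{enumerate}
\end{assumption}

For $B\subset[0,1]$, let $\mathcal S_B(v)=\sup_{p\in B}v(p)_+$ and $\mathcal I_B(v)=\int_Bv(p)_+\dd p$. We use $\F_B$ for either map, and write $\F=\F_{[0,1]}$. Let $\hat S_j$ be the empirical survival function and $\hat S_j^*$ its multinomial bootstrap version. Matched pairs are resampled jointly. Substituting these for $S_j$ in $\phi$ gives $\hat\phi$ and $\hat\phi^*$. Let $\hat\sigma^2(p)$ be $T_n$ times the variance, given the data, of
\[
\sum_{j=1}^2(-1)^j\int_0^\infty g_p'(\hat S_j)(\hat S_j^*-\hat S_j)\dd x .
\]
This is the variance estimator of \citet{jiang2023}, as one sees by inserting the identity $\hat Q_j(v)\wedge y=\int_0^y1\{\hat S_j(x)>1-v\}\dd x$ for the empirical quantiles into their formula. Fix $\xi>0$ and $\tau_n\to\infty$ with $\tau_n=o(T_n^{1/2})$, and define
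\[
\hat B=\big\{p:T_n^{1/2}|\hat\phi(p)|\le\tau_n\max\{\hat\sigma(p),\xi^{1/2}\}\big\}.
\]
The \emph{bootstrap test} rejects when $T_n^{1/2}\F(\hat\phi)>\hat c$, where $\hat c$ is the conditional $1-\alpha$ quantile of $\F_{\hat B}(T_n^{1/2}(\hat\phi^*-\hat\phi))$. Its rejection probability at $P=(F_1,F_2)$ is denoted by $\pi_n^B(P)$. The size result of \citet{jiang2023} concerns the following nulls.

\begin{assumption}\label{ass.JSH}\citep{jiang2023}
The null $\mathrm H_0^w$ holds. Each $F_j$ is continuous, has a positive continuous density on the interior of its support, which is an interval, and has a finite moment of order $2+\epsilon$ for some $\epsilon>0$. With $\mathbb G$ the Gaussian limit of $T_n^{1/2}(\hat\phi-\phi)$ in $C([0,1])$, the CDF of $\F_{B_0}(\mathbb G)$ is continuous and strictly increasing at its $1-\alpha$ quantile $c$.
\end{assumption}

Under Assumptions \ref{ass.data} and \ref{ass.JSH}, their Lemmas 3.2--3.5 show that the conditional law of $T_n^{1/2}(\hat\phi^*-\hat\phi)$ converges in probability to that of $\mathbb G$, and that
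\begin{equation}\label{eq.JSH}
T_n^{1/2}\F(\hat\phi)\leadsto\F_{B_0}(\mathbb G)\quad\text{and}\quad\hat c\to_pc .
\end{equation}

\section{Lower Bounds for Downward Dominance}

A lower bound is stronger the less power it demands of a test. We demand power only in one direction, and only near very well behaved distributions.

\begin{definition}
A pair $P=(F_1,F_2)$ is regular, written $P\in\mathcal R(H)$, if both CDFs lie in $\mathcal P(H)$, each $Q_j$ is smooth on $[0,1]$ with $Q_j(0)=0$ and $Q_j'>0$, and $\phi^d\le0$ with equality on $[0,1/3]$.
\end{definition}

Regular pairs have bounded supports and satisfy Assumption \ref{ass.JSH} with $w=d$ (see Lemma \ref{lemma.gauss}). Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one exactly on $[0,1/3]$ and vanishes on $[2/3,1]$. Define
\[
f(p)=\chi(p)\frac{(1-p)^{m-3}}{(m-3)!}\quad\text{and}\quad h=(-1)^mf^{(m-1)} .
\]
The function $h$ vanishes outside $[1/3,2/3]$. For a regular $P$ and small $t>0$, let $P_t$ be the pair with quantile functions $(Q_1,Q_2+th)$. By \eqref{eq.inverse} below, its difference function is $\phi^d+tf$. So $P_t$ violates the null by an amount of order $t$ on all of $[0,1/3]$.

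\begin{definition}
Let $\rho_n\to0$ be positive. A sequence of possibly randomized tests, with rejection probabilities $\pi_n$, detects at rate $\rho_n$ if $\pi_n(P_{t_n})\to1$ for every $P\in\mathcal R(H)$ and every $t_n\to0$ with $t_n/\rho_n\to\infty$.
\end{definition}

\begin{proposition}\label{prop.lower}
Let $H$ be an envelope and let Assumption \ref{ass.data}(i) hold. Suppose that a sequence of tests satisfies one of the following.
\begin{enumerate}[label=(\roman*)]
\item It detects at a rate $\rho_n$ with $\limsup_n\{T_n^{-1/2}+b_H(n_1)\}/\rho_n=\infty$.
\item We have $\int_0^\infty H^2=\infty$, and $\pi_n(P_t)\to1$ for every $P\in\mathcal R(H)$ and all small fixed $t>0$.
\end{enumerate}
Then there is a fixed pair $P^\infty$ of distributions in $\mathcal P(H)$ such that $\mathrm H_0^d$ is true and
\[
\limsup_{n\to\infty}\pi_n(P^\infty)=1 .
\]
Both distributions have smooth positive densities on their supports, both functions $\Lambda_j^d$ are finite, and the contact set contains $[0,1/3]$.
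\end{proposition}

The next proposition shows that uniform size control already has a cost when $H$ is of exact order $x^{-2/3}$, however small the constant.

\begin{proposition}\label{prop.critical}
Suppose that the samples are independent, $n_1=n_2=n$, and $\limsup_{x\to\infty}x^{2/3}H(x)>0$. Then there are $P\in\mathcal R(H)$ and $z>0$ such that, with $t_n=zT_n^{-1/2}$, every sequence of tests with $\limsup_n\sup_{\tilde P\in\mathcal R(H)}\pi_n(\tilde P)\le\alpha$ satisfies
\[
\liminf_{n\to\infty}\pi_n(P_{t_n})<\liminf_{n\to\infty}\pi_n^B(P_{t_n}).
\]
\end{proposition}

\section{Tests Attaining the Bounds}

\subsection{Asymptotic Properties of the Bootstrap Test}

The following result requires no densities. It also does not require $T_n^{1/2}(\hat\phi-\phi)$ to be bounded in probability.

\begin{proposition}\label{prop.boot}
Let $w=d$ and let Assumption \ref{ass.data} hold. Suppose that, for $j=1,2$, $F_j$ is not a point mass and $S_j(x)=O(x^{-2/3})$.
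\begin{enumerate}[label=(\roman*)]
\item Suppose that $\mathrm H_0^d$ is true, and that $B_0$ contains a point $p<1$ (if $\F=\mathcal S$) or has positive measure (if $\F=\mathcal I$). Then $\limsup_n\pi_n^B(P)\le\alpha$. If $F_1=F_2$, then $\pi_n^B(P)\to\alpha$.
\item If $\mathrm H_0^d$ is false, then $\pi_n^B(P)\to1$.
\end{enumerate}
Moreover, under Assumption \ref{ass.data}(i) the bootstrap test detects at rate $T_n^{-1/2}$, for every envelope.
\end{proposition}

In the double Pareto size experiment of \citet{jiang2023}, the downward test is therefore asymptotically exact for every upper tail index greater than or equal to $2/3$. Like their result, Proposition \ref{prop.boot} does not address the remaining contact sets. The test in the next subsection covers all nulls.

\subsection{A Test with Finite Sample Size Control}

Let the samples be independent. For $w=u$, set $H\equiv1$. For $w=d$, let $H$ be a known envelope with $\int_0^\infty H^2<\infty$. Choose $\kappa=\kappa_n\ge\log(12/\alpha)$, and put
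\[
\beta=6e^{-\kappa},\qquad\varepsilon_j=\{\kappa/(2n_j)\}^{1/2},\qquad M_j=\max_iX_i^j .
\]
Define confidence intervals for $S_j(x)$ by
\[
I_j^0(x)=[0,1]\cap\begin{cases}[\hat S_j(x)-\varepsilon_j,\ \hat S_j(x)+\varepsilon_j],&x<M_j,\\ [0,\ \kappa/n_j],&x\ge M_j,\end{cases}
\]
and let $I_1(x)=\{s\wedge H(x):s\in I_1^0(x)\}$ and $I_2(x)=I_2^0(x)$. We use the ranks in $J=[0,1]$ if $w=d$, and those in $J=[0,(1-\kappa/n_1)_+]$ if $w=u$. We also trim the second sample slightly, by setting
\[
\gamma_{1,p}(s)=-g_p(s)\quad\text{and}\quad\gamma_{2,p}(s)=g_p\big((s-3\kappa/n_2)_+\big).
\]
For $p\in J$, define
\[
\check\phi(p)=\sum_{j=1}^2\int_0^\infty\gamma_{j,p}(\hat S_j(x))\dd x .
\]
Define $\phi^-(p)$ and $\phi^+(p)$ by replacing each integrand with the minimum and the maximum, respectively, of $\gamma_{j,p}$ over $I_j(x)$. All three functions are finite on $J$.

Let $U_i^{j*}$ be i.i.d.\ uniform on $(0,1)$ and independent of the data, and let $\mathbb U_j^*(s)=n_j^{-1}\sum_{i=1}^{n_j}1\{U_i^{j*}<s\}$. The usual bootstrap evaluates $\mathbb U_j^*$ at $\hat S_j(x)$. We evaluate it at the least favorable point of $I_j(x)$:
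\[
R^*(p)=\sum_{j=1}^2\int_0^\infty\sup_{s\in I_j(x)}\big\{\gamma_{j,p}(\mathbb U_j^*(s))-\gamma_{j,p}(s)\big\}\dd x\in(-\infty,\infty].
\]
Let $\bar c$ be the conditional $1-\alpha+\beta$ quantile of $\F_J(R^*+(\phi^+\wedge0))$. The decision rule is
\begin{equation}\label{eq.rule}
\text{Reject }\mathrm H_0^w\text{ if }\ \F_J(\check\phi)>\bar c\ \text{ or }\ \sup_{p\in J}\phi^-(p)>0 .
\end{equation}

We call two tests asymptotically equivalent at $P$ if the probability under $P$ that their decisions differ tends to zero. They then have the same limiting power against alternatives contiguous to $P$.

\begin{proposition}\label{prop.exact}
Suppose that the samples are independent and $F_1\in\mathcal P(H)$, which is no restriction if $w=u$. In (ii)--(iv), suppose also that Assumption \ref{ass.data}(i) holds and $\kappa_n=O(\log T_n)$.
\begin{enumerate}[label=(\roman*)]
\item If $\mathrm H_0^w$ is true, the test \eqref{eq.rule} rejects with probability at most $\alpha$, for all $n_1$ and $n_2$.
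\item If $\mathrm H_0^w$ is false, it rejects with probability tending to one.
\item If $w=d$ and $\kappa_n$ is constant, it detects at rate $T_n^{-1/2}+b_H(n_1)$.
\item Let $\kappa_n\to\infty$, and if $w=d$ let $\kappa_n^2T_n^{1/2}b_H(n_1)\to0$. If $P$ satisfies Assumption \ref{ass.JSH}, the test \eqref{eq.rule} is asymptotically equivalent to the bootstrap test at $P$.
\end{enumerate}
\end{proposition}

\subsection{The Thresholds}

We say that tests of $\mathrm H_0^d$ have pointwise size control on $\mathcal P(H)$ if $\limsup_n\pi_n(P)\le\alpha$ for every null pair $P$ of distributions in $\mathcal P(H)$. They have finite sample size control if $\pi_n(P)\le\alpha$ for all such $P$ and all $n$.

\begin{proposition}\label{prop.summary}
Let $H$ be an envelope, and consider tests of $\mathrm H_0^d$ from independent samples with $n_1=n_2=n$.
\begin{enumerate}[label=(\roman*)]
\item There are tests with pointwise size control on $\mathcal P(H)$ that are consistent against all alternatives in $\mathcal P(H)$ if and only if $\int_0^\infty H^2<\infty$.
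\item There are tests with pointwise size control on $\mathcal P(H)$ that detect at rate $\rho_n$ if and only if $n^{-1/2}+b_H(n)=O(\rho_n)$. For $\rho_n=n^{-1/2}$, this condition is equivalent to $H(x)=O(x^{-2/3})$.
\item There are tests with finite sample size control on $\mathcal P(H)$ that are asymptotically equivalent to the bootstrap test at every regular pair if and only if $H(x)=o(x^{-2/3})$.
\end{enumerate}
\end{proposition}

For the Pareto envelope $H(x)=1\wedge x^{-a}$, the optimal rate is $n^{-\min\{1/2,\,2-1/a\}}$ when $a>1/2$. When $a\le1/2$, no consistent test has pointwise size control.

\section{Proofs of Results}

\begin{lemma}\label{lemma.gauss}
Let $Z$ be a centered Gaussian element of $C([0,1])$. Let $\Gamma$ be convex and continuous, with $0\le\Gamma(v)\le\Vert v\Vert_\infty$ and $\PP(\Gamma(Z)>0)\ge1/2$. Then the CDF of $\Gamma(Z)$ is continuous and strictly increasing at its $1-\alpha$ quantile. In particular, regular pairs satisfy Assumption \ref{ass.JSH} with $w=d$.
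\end{lemma}

\begin{proof}
Gaussian measures are log-concave \citep{borell1974}, so the CDF is log-concave. It is positive on $(0,\infty)$, since balls centered at zero have positive probability. It is therefore continuous on $(0,\infty)$, and strictly increasing there as long as it is below one. The quantile is positive because $\alpha<1/2$.

At a regular pair, $\F_{B_0}(\mathbb G)\ge\int_0^{1/3}\mathbb G(p)\dd p$. This integral is centered normal. Its variance is a convex combination of the variances of $\int_0^{X^j}\int_0^{1/3}g_p'(S_j(x))\dd p\dd x$, $j=1,2$, which are positive by \eqref{eq.glower}.
\end{proof}

\subsection{Lower Bounds}

In this subsection $w=d$. For a function $y$ on $[0,1)$, let $L[y](p)=\int_0^1g_p'(1-v)y(v)\dd v$, so that $\phi=L[Q_2-Q_1]$. By \eqref{eq.g},
\begin{equation}\label{eq.Lbound}
\Vert L[y]\Vert_\infty\le\int_0^1(1-v)|y(v)|\dd v .
\end{equation}
For continuous $y$, the $(m-2)$th derivative of $L[y]$ is $(-1)^m\int_0^py$, and the derivatives of orders $0,\dots,m-3$ vanish at one. Hence, for every polynomial $r$ of degree at most $m-3$,
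\begin{equation}\label{eq.inverse}
L\big[(-1)^m(\chi r)^{(m-1)}\big]=\chi r .
\end{equation}
The argument of $L$ here vanishes outside $[1/3,2/3]$.

Let $Q$ be smooth on $[0,1]$ with $Q'>0$. Let $e$ be smooth and vanish outside $[1/3,2/3]$, with $\Vert e'\Vert_\infty$ small. The laws with quantile functions $Q$ and $Q+e$ have the same support. The formula $1/Q'(Q^{-1}(x))$ for the density shows that
\begin{equation}\label{eq.ratio}
\text{their density ratio is }1+O(\Vert e'\Vert_\infty)\text{ uniformly,}
\end{equation}
with a constant depending only on $Q$. For $e=th$, the chi-squared divergence between samples of size $N$ is thus at most $(1+Ct^2)^N-1$. The samples are close in total variation if $t=o(N^{-1/2})$, and contiguous if $t=O(N^{-1/2})$.

For $s\in(0,1)$, let $q(s)\in[x_0,\infty]$ be the length of the interval $\{x:H(x)>s\}$. If $Q(1-s)\le q(s)$ for all $s$, the corresponding CDF lies in $\mathcal P(H)$. By Tonelli's theorem, $b_H(1/\delta)=2\int_0^\delta sq(s)\dd s$. We say that a pair has \emph{slack} $\theta\in(0,1)$ if
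\[
Q_1(2/3)\le x_0,\qquad Q_2(1)\le x_0,\qquad Q_1(1-s)\le(1-\theta)q(s)\ \text{ for }0<s\le1/3 .
\]
Both CDFs of such a pair lie in $\mathcal P(H)$. The pair $P^0$ with $Q_1(v)=Q_2(v)=x_0v/2$ is regular and has slack $1/2$.

The next lemma turns the alternative $P_t$ back into a regular pair by changing $F_1$ only slightly in total variation.

\begin{lemma}\label{lemma.hide}
Let $P$ be regular with slack $\theta$. There is $t_0>0$ such that the following holds whenever $0<\delta<1/3$ and $0<t<\min\{t_0,\theta b_H(1/\delta)/4\}$. There is a regular pair $\tilde P$ with slack $\theta/2$ such that
\[
\tilde Q_1=Q_1+D-e,\qquad\tilde Q_2=Q_2+th,\qquad\tilde\phi=\phi-(1-\chi)L[D],
\]
and $\mathrm{TV}(F_1,\tilde F_1)\le2\delta$. Here $D$ is smooth and nondecreasing on $[0,1]$, vanishes on $[0,1-\delta]$, and has $\int_0^1(1-v)D(v)\dd v=t$. The function $e$ is smooth, vanishes outside $[1/3,2/3]$, and satisfies $\Vert e^{(k)}\Vert_\infty\le C_kt\delta$, where $C_k$ depends only on $k$, $m$ and $\chi$.
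\end{lemma}

\begin{proof}
Approximate the nonincreasing function $s\mapsto\theta q(s)1\{s<\delta\}/2$ from below by bounded nonincreasing step functions, and smooth their jumps from below. This gives smooth nondecreasing functions $D$ that vanish on $[0,1-\delta]$ and satisfy $D(1-s)\le\theta q(s)/2$, with $\int_0^\delta sD(1-s)\dd s$ approaching $\theta b_H(1/\delta)/4$. Scale one of them down so that the integral equals $t$.

For $p\le2/3$, the binomial theorem gives
\[
L[D](p)=\sum_{i=1}^{m-2}\frac{(-1)^{i-1}(1-p)^{m-2-i}}{i!\,(m-2-i)!}\int_0^\delta s^iD(1-s)\dd s=t\,\frac{(1-p)^{m-3}}{(m-3)!}+r(p).
\]
The polynomial $r$ collects the terms with $i\ge2$, and its coefficients in powers of $1-p$ are at most $t\delta$ in absolute value. Let $e=(-1)^m(\chi r)^{(m-1)}$. It has the stated bounds, and $L[e]=\chi L[D]-tf$ by \eqref{eq.inverse}. Therefore
\[
\tilde\phi=\phi+tf-L[D]+L[e]=\phi-(1-\chi)L[D],
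\]
which is nonpositive and vanishes on $[0,1/3]$. For small $t_0$, both $\tilde Q_j$ have positive derivatives. The values $Q_1(2/3)$ and $Q_2(1)$ are unchanged, so $\tilde P$ has slack $\theta/2$.

By \eqref{eq.ratio}, subtracting $e$ moves $F_1$ by $O(t\delta)$ in total variation, which is at most $\delta$ for small $t_0$. Adding $D$ changes the quantile function on a set of measure at most $\delta$, and so moves the law by at most $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.lower}]
\emph{Step 1.} Let $P$ be regular with positive slack, and let $\zeta\in(0,1)$ and $k\in\mathbb N$. We claim that there are an index $n\ge k$ and a regular pair $\tilde P$ with positive slack such that:
\begin{enumerate}[label=(\alph*)]
\item $\pi_n(\tilde P)>1-\zeta$, and $\mathrm{TV}(F_j,\tilde F_j)<\zeta$ for $j=1,2$;
\item $\tilde Q_1=Q_1+D+e_1$ and $\tilde Q_2=Q_2+e_2$, where each $e_j$ is smooth, vanishes outside $[1/3,2/3]$, and has its derivatives of orders $0,\dots,k$ bounded by $\zeta$;
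\item $D$ is smooth and nondecreasing, vanishes on $[0,1-\zeta]$, and has $\int_0^1(1-v)D(v)\dd v<\zeta$.
\end{enumerate}

Suppose that condition (i) holds. One of the sequences $n_2^{-1/2}$, $n_1^{-1/2}$ and $b_H(n_1)$, call it $\ell_n$, satisfies $\ell_n/\rho_n\to\infty$ along a subsequence. Set $t_n=\{\rho_n(\ell_n\wedge1)\}^{1/2}$ on this subsequence and $t_n=\rho_n^{1/2}$ elsewhere. Then $\pi_n(P_{t_n})\to1$, and $t_n/\ell_n\to0$ along the subsequence. Take $n$ large in the subsequence, and choose $\tilde P$ as follows.
\begin{itemize}
\item If $\ell_n=n_2^{-1/2}$, let $\tilde P=P$.
\item If $\ell_n=n_1^{-1/2}$, let $\tilde P$ have quantile functions $(Q_1+t_nh,Q_2+t_nh)$.
\item If $\ell_n=b_H(n_1)$, apply Lemma \ref{lemma.hide} with $t=t_n$ and $\delta=\zeta/(4n_1)$. This is allowed for large $n$, since $b_H(1/\delta)\ge(\zeta/4)^2b_H(n_1)$.
\end{itemize}
In each case, the laws of the data under $P_{t_n}$ and $\tilde P$ are within $\zeta/2$ in total variation, by \eqref{eq.ratio} or by the lemma. So (a)--(c) hold for large $n$.

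Under condition (ii), $b_H$ is infinite. We first fix a sufficiently small $t$, then take $n$ so large that $\pi_n(P_t)>1-\zeta/2$, and apply Lemma \ref{lemma.hide} with $\delta=\zeta/(4n_1)$. This proves the claim.

\emph{Step 2.} Starting from $P^0$, apply the claim repeatedly to obtain pairs $P^k$ and indices $n^{(k)}\ge k$. At stage $k$, use
\[
\zeta_k=2^{-k}\min\{1,x_0/4\}/N_{k-1},
\]
where $N_0=1$ and $N_k$ is the largest value of $n_1+n_2$ at the indices $n^{(1)},\dots,n^{(k)}$.

By (b) and (c), the quantile functions converge, with all their derivatives, on compact subsets of $[0,1)$. The limits are smooth and have derivatives at least $x_0/4$. They define a pair $P^\infty$ of distributions in $\mathcal P(H)$ with smooth positive densities. By \eqref{eq.Lbound} and the summability of $\zeta_k$, the functions $\Lambda_j^d$ of $P^k$ converge uniformly to those of $P^\infty$, which are finite. So $P^\infty$ satisfies $\mathrm H_0^d$, with equality on $[0,1/3]$.

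By (a), each distribution in $P^\infty$ is within $\sum_{l>k}\zeta_l\le2^{-k}/N_k$ in total variation of the corresponding distribution in $P^k$. Hence
\[
\pi_{n^{(k)}}(P^\infty)\ge\pi_{n^{(k)}}(P^k)-2^{-k}\ge1-2^{1-k},
\]
which tends to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.critical}]
Obtain $P$ by applying Lemma \ref{lemma.hide} once to $P^0$. It has slack $1/4$, and by \eqref{eq.glower} its contact set is exactly $B_0=[0,1/3]\cup\{1\}$.

We first bound the local power of the bootstrap test from below. By contiguity and \eqref{eq.JSH}, $\hat c\to_pc$ under $P_{t_n}$. Generate the samples under $P$ and $P_{t_n}$ from the same uniform variables, and let $\hat U$ be the empirical quantile function of those used for the second sample. The two versions of $\hat\phi$ differ by $t_nL[h\circ\hat U]=t_n(f+o_p(1))$. Under $P_{t_n}$ we thus have $T_n^{1/2}(\hat\phi-\phi)\leadsto\mathbb G+zf$, where $\phi$ and $\mathbb G$ belong to $P$. The Hadamard directional derivative of $\F$ at $\phi$ is $\F_{B_0}$, so the delta method \citep[Theorem 2.1]{fang2019} gives
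\[
\liminf_n\pi_n^B(P_{t_n})\ge1-A(z),\quad\text{where }A(z)=\PP\big(\F_{B_0}(\mathbb G+zf)\le c\big).
\]
The set $\{(v,z):\F_{B_0}(v+zf)\le c\}$ is convex, so $A$ is log-concave on $\mathbb R$. We have $A(0)=1-\alpha$. Also $A(z)\to1$ as $z\to-\infty$, because $f>0$ on $[0,1/3]$ and $\mathbb G(1)=f(1)=0$. By concavity, $\log A$ decreases at least linearly on $[0,\infty)$. So there is $c_1>0$ such that $1-A(z)\ge\alpha+c_1z$ for all small $z>0$.

Next, choose $c_2>0$ and $x_k\to\infty$ with $H(x_k)\ge c_2x_k^{-2/3}$. Given $\zeta>0$, consider the sample sizes $n=\lceil\zeta x_k^{2/3}/c_2\rceil$, and put $\delta=\zeta/n$. Then $\delta\le H(x_k)$, so
\[
b_H(1/\delta)\ge x_k\delta^2=(1+o(1))\,c_2^{3/2}(\zeta/n)^{1/2}.
\]
Let $z=c_2^{3/2}\zeta^{1/2}/32$. Since $T_n=n/2$, we have $t_n<b_H(1/\delta)/16$ for large $k$. By Lemma \ref{lemma.hide}, the law of the data under $P_{t_n}$ is then within $2\zeta$ in total variation of their law under a regular pair. Hence
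\[
\liminf_n\pi_n(P_{t_n})\le\alpha+2\zeta=\alpha+2048\,c_2^{-3}z^2 .
\]
For small $\zeta$, this is less than $\alpha+c_1z$.
\end{proof}

\subsection{The Bootstrap Test}

\begin{lemma}\label{lemma.trunc}
Let $X\ge0$ be nonconstant, with survival function $S(x)\le Cx^{-2/3}$. Put $K(x)=\int_0^xS$ and $\omega(a)^2=E[K(X\wedge a)^2]$. There are $a_N\to\infty$ such that
\[
NS(a_N)\to0,\qquad\frac{K(a_N)}{N}+\int_{a_N}^\infty S^2\dd x=o\Big(\frac{\omega(a_N)}{N^{1/2}}\Big),\qquad\omega(a_N)^2=O(\log N),
\]
and $\liminf_NVar(K(X\wedge a_N))/\omega(a_N)^2>0$.
\end{lemma}

\begin{proof}
We have $K(x)\le3Cx^{1/3}$ and $\omega(a)^2=2\int_0^aKS^2\dd x=O(\log a)$. If $\omega$ is unbounded, take $a_N=k_NN^{3/2}$ with $k_N=1+\omega(N^{3/2})\to\infty$. Then
\[
NS(a_N)=O(k_N^{-2/3}),\qquad N^{-1/2}K(a_N)=O(k_N^{1/3}),\qquad N^{1/2}\int_{a_N}^\infty S^2\dd x=O(k_N^{-1/3}),
\]
and $k_N^{1/3}=o(\omega(a_N))$. If $\omega$ is bounded, then $x^2S(x)^3\le K(x)^2S(x)\le E[K(X)^21\{X>x\}]\to0$. With $a_N=N^{3/2}$, all three displayed quantities then tend to zero.

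For the last assertion, pick $y$ with $0<S(y)<1$. For $a>y$, the function $d(a)=E[(K(X\wedge a)-K(y))_+^2]$ is positive and nondecreasing. Writing the variance as half the mean squared difference of two independent copies gives $Var(K(X\wedge a))\ge(1-S(y))d(a)$. On the other hand, $\omega(a)^2\le2K(y)^2+2d(a)$.
\end{proof}

\begin{lemma}\label{lemma.tight}
For each $n$, let $Y_{n1},Y_{n2},\dots$ be finitely many independent, continuous, nondecreasing processes on $[0,1]$, with $0\le Y_{ni}\le\delta_n$ for constants $\delta_n\to0$. Suppose that $V_n(u)=\sum_iE[Y_{ni}(u)^2]$ converges uniformly to a continuous function. Then $\sum_i(Y_{ni}-EY_{ni})$ is tight in $C([0,1])$.
\end{lemma}

\begin{proof}
The bracketing central limit theorem \citep[Theorem 2.11.9]{vdv1996} gives asymptotic tightness under three conditions. The first is a Lindeberg condition on $\Vert Y_{ni}\Vert_\infty$, which holds because $\delta_n\to0$. The second is that the summed mean squared increments tend to zero uniformly over shrinking intervals. It follows from
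\[
\sum_iE\Big[\sup_{u,u'\in[a,b]}(Y_{ni}(u)-Y_{ni}(u'))^2\Big]\le V_n(b)-V_n(a).
\]
The third is that the bracketing entropy integrals over shrinking neighborhoods of zero tend to zero. The same inequality bounds the bracketing number at radius $\zeta$ by $1+V_n(1)/\zeta^2$, which suffices. All paths lie in the closed subspace $C([0,1])$ of the bounded functions, so tightness holds there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.boot}]
Let $K_j$, $\omega_j$ and $a_j$ be given by Lemma \ref{lemma.trunc} for $F_j$ and $N=n_j$. In place of $T_n^{-1/2}$ we use the scale
\[
r_n=\Big\{\sum_{j=1}^2\omega_j(a_j)^2/n_j\Big\}^{1/2}\to0 .
\]
Define
\[
\psi_{j,p}(y)=\frac1{n_jr_n}\int_0^{y\wedge a_j}g_p'(S_j(x))\dd x,\qquad
Z_n(p)=\sum_{j=1}^2(-1)^j\sum_{i=1}^{n_j}\big\{\psi_{j,p}(X_i^j)-E\psi_{j,p}(X_i^j)\big\}.
\]
Let $Z_n^*$ be the same sum over the bootstrap observations, centered at its conditional mean. Let $\sigma_n(p)$ be the standard deviation of $Z_n(p)$, and $\sigma_n^*(p)$ the conditional standard deviation of $Z_n^*(p)$. Put $V_{nj}(p)=n_jE[\psi_{j,p}(X^j)^2]$ and $V_n=V_{n1}+V_{n2}$. By \eqref{eq.g} and Lemma \ref{lemma.trunc},
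\begin{equation}\label{eq.small}
0\le\psi_{j,p}\le\delta_n:=\max_j\frac{K_j(a_j)}{n_jr_n}\to0\quad\text{and}\quad V_n\le1 .
\end{equation}

\emph{Step 1: Linearization.} The remainder bound in this step is that of \citet[Lemma 3.4]{beare2026}, used at a different scale. With probability tending to one, $\hat S_j$ and $\hat S_j^*$ vanish on $[a_j,\infty)$. On this event, \eqref{eq.g} shows that for $\tilde S\in\{\hat S_j,\hat S_j^*\}$ and all $p$,
\[
\Big|\int_0^\infty\{g_p(\tilde S)-g_p(S_j)\}\dd x-\int_0^{a_j}g_p'(S_j)(\tilde S-S_j)\dd x\Big|\le\int_0^{a_j}(\tilde S-S_j)^2\dd x+\int_{a_j}^\infty S_j^2\dd x .
\]
The first term on the right has mean at most $2K_j(a_j)/n_j$, so the right side is $o_p(r_n)$. Hence
\begin{equation}\label{eq.linear}
\Vert(\hat\phi-\phi)/r_n-Z_n\Vert_\infty=o_p(1)\quad\text{and}\quad\Vert(\hat\phi^*-\hat\phi)/r_n-Z_n^*\Vert_\infty=o_p(1).
\end{equation}
On the same event, replacing $g_p'(\hat S_j)$ by $g_p'(S_j)$ in the definition of $T_n^{-1/2}\hat\sigma(p)$ gives $r_n\sigma_n^*(p)$. By the Minkowski and Cauchy--Schwarz inequalities, the replacement for sample $j$ changes the value by at most
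\[
n_j^{-1/2}\int_0^{a_j}|\hat S_j-S_j|\hat S_j^{1/2}\dd x=O_p(K_j(a_j)/n_j)=o_p(r_n).
\]
Therefore
\begin{equation}\label{eq.sd}
\Vert\hat\sigma/(T_n^{1/2}r_n)-\sigma_n^*\Vert_\infty=o_p(1).
\end{equation}

\emph{Step 2: A change of time.} The fluctuations of $Z_n$ may concentrate near $p=1$, so we reparametrize the ranks. The map $u_n(p)=\{V_n(p)+1-p\}/\{V_n(0)+1\}$ is a decreasing homeomorphism of $[0,1]$. Let $p_n$ be its inverse. The functions $V_{nj}\circ p_n$ are $2$-Lipschitz. Since $\psi_{j,p}$ is nonnegative and monotone in $p$,
\begin{equation}\label{eq.incr}
E\big[(Z_n(p)-Z_n(p'))^2\big]\le2|V_n(p)-V_n(p')| .
\end{equation}
So the covariance kernels of $Z_n\circ p_n$ are bounded and equicontinuous.

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. By the Arzel\`a--Ascoli theorem, we may assume that the functions $V_{nj}\circ p_n$ and the covariance kernels converge uniformly. Lemma \ref{lemma.tight}, applied to each sample, and the Lindeberg theorem then give $Z_n\circ p_n\leadsto Z$, a centered Gaussian element of $C([0,1])$.

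Fix two arguments $u$ and $u'$. By \eqref{eq.small}, each sample sum of products of two functions $\psi$ that enters the conditional covariance of $Z_n^*(p_n(u))$ and $Z_n^*(p_n(u'))$ has variance at most $\delta_n^2$. Each $n_j^{-1/2}\sum_i\psi_{j,p}(X_i^j)$ has mean at most one and variance at most $1/n_j$. So the conditional covariances converge in probability to those of $Z$. Likewise, $\hat V_{nj}(u)=\sum_i\psi_{j,p_n(u)}(X_i^j)^2$ has the same limit as $V_{nj}(p_n(u))$.

Along a further subsequence these limits hold almost surely at all rational arguments. By monotonicity, $\hat V_{nj}$ then converges uniformly. By the conditional version of \eqref{eq.incr}, so do the conditional covariances. Lemma \ref{lemma.tight} and the Lindeberg theorem, applied given the data, yield $Z_n^*\circ p_n\leadsto Z$ almost surely. Also $\Vert\sigma_n^*-\sigma_n\Vert_\infty\to0$, so \eqref{eq.sd} holds with $\sigma_n$ in place of $\sigma_n^*$.

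In particular, $\Vert\hat\phi-\phi\Vert_\infty$ and $T_n^{-1/2}\hat c$ are $O_p(r_n)=o_p(1)$. If the null is false then $\F(\phi)>0$, and (ii) follows.

\emph{Step 3: The contact set.} Suppose now that $\phi\le0$. Choose $k_n\to\infty$ so slowly that $k_n^2=o(\tau_n)$ and $\Vert\hat\sigma/(T_n^{1/2}r_n)-\sigma_n\Vert_\infty=o_p(1/k_n)$. Define the nonrandom set
\[
B_n=\{p:\phi(p)\ge-k_nr_n\text{ and }\sigma_n(p)\ge1/k_n\}.
\]
On $B_n$ we have $|\hat\phi|/r_n\le k_n+O_p(1)$. With probability tending to one, we also have $\tau_n\hat\sigma/(T_n^{1/2}r_n)\ge\tau_n/(2k_n)$ there. Hence $\PP(B_n\subset\hat B)\to1$.

With probability tending to one, $\hat\phi$ is negative on $\{\phi<-k_nr_n\}$. On $\{\sigma_n<1/k_n\}$, both $Z_n$ and $Z_n^*$ are uniformly $o_p(1)$. To see this, cover the image of this set under $u_n$ by a fixed number of short intervals. Apply Chebyshev's inequality at one point of the image in each interval, and use the equicontinuity from Step 2. By \eqref{eq.linear}, it follows that
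\begin{equation}\label{eq.upper}
\F(\hat\phi)/r_n\le\F_{B_n}(Z_n)+o_p(1)\quad\text{and}\quad\F_{\hat B}(\hat\phi^*-\hat\phi)/r_n\ge\F_{B_n}(Z_n^*)+o_p(1).
\end{equation}
If $\phi\equiv0$, both relations hold with equality.

\emph{Step 4: The critical value.} The maps $\Gamma_n(v)=\F_{B_n}(v\circ u_n)$ on $C([0,1])$ are convex and $1$-Lipschitz, with $0\le\Gamma_n(v)\le\Vert v\Vert_\infty$. By separability, a subsequence converges pointwise, and hence uniformly on compact sets, to a map $\Gamma$ with the same properties. Thus $\F_{B_n}(Z_n)\leadsto\Gamma(Z)$, and the same holds conditionally for $Z_n^*$.

We check that $\PP(\Gamma(Z)>0)\ge1/2$. For $\F=\mathcal S$, let $\nu$ be a unit mass at a point $\bar p<1$ of $B_0$. For $\F=\mathcal I$, let $\nu$ be Lebesgue measure on $B_0\cap[0,\bar p]$, with $\bar p<1$ chosen so that $\nu\ne0$. Since $Cov(1\{X>x\},1\{X>x'\})\ge0$, the variance of $\int_0^{X\wedge a}y(x)\dd x$ is monotone in the function $y\ge0$. In both sampling frameworks, the variance of a difference of functions of $X^1$ and $X^2$ is at least a fixed positive multiple of the sum of their variances. Together with \eqref{eq.glower} and the last part of Lemma \ref{lemma.trunc}, these facts show that
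\[
\inf_{p\le\bar p}\sigma_n(p)\quad\text{and}\quad Var\Big(\int Z_n\dd\nu\Big)
\]
are bounded away from zero for large $n$. The first bound gives $B_0\cap[0,\bar p]\subset B_n$, and so $\F_{B_n}(Z_n)\ge\int Z_n\dd\nu$. By the second bound and the Lindeberg theorem, this integral has a nondegenerate centered normal limit along a further subsequence. This proves $\PP(\Gamma(Z)>0)\ge1/2$.

By Lemma \ref{lemma.gauss}, the CDF of $\Gamma(Z)$ is continuous and strictly increasing at its $1-\alpha$ quantile $c_\Gamma$. Then \eqref{eq.upper} gives $\hat c/(T_n^{1/2}r_n)\ge c_\Gamma+o_p(1)$, and
\[
\limsup_n\pi_n^B(P)\le\PP(\Gamma(Z)\ge c_\Gamma)=\alpha .
\]
If $\phi\equiv0$, the equalities in \eqref{eq.upper} give $\pi_n^B(P)\to\alpha$. This proves (i).

Finally, for a regular $P$, all the pairs $P_t$ are supported on one bounded interval. Since $g_p$ is $1$-Lipschitz, $\Vert\hat\phi-\phi-t_nf\Vert_\infty$ and $\Vert\hat\phi^*-\hat\phi\Vert_\infty$ have means of order $T_n^{-1/2}$ under $P_{t_n}$. Thus $\hat c=O_p(1)$, while $T_n^{1/2}\F(\hat\phi)\to_p\infty$ whenever $T_n^{1/2}t_n\to\infty$.
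\end{proof}

\subsection{The Finite Sample Test and the Thresholds}

\begin{proof}[Proof of Proposition \ref{prop.exact}]
Let $\mathcal E$ be the event that $\Vert\hat S_j-S_j\Vert_\infty\le\varepsilon_j$ and $S_j(M_j)\le\kappa/n_j$ for $j=1,2$. For each $j$, the first condition fails with probability at most $2\exp(-2n_j\varepsilon_j^2)=2e^{-\kappa}$ \citep{massart1990}. Write $X_i^j=Q_j(1-U_i^j)$ with $U_i^j$ uniform, so that $X_i^j>x$ if and only if $U_i^j<S_j(x)$. If the second condition fails, no $U_i^j$ is below $\kappa/n_j$, and this has probability at most $e^{-\kappa}$. Hence $\PP(\mathcal E)\ge1-\beta$. On $\mathcal E$ we have $S_j(x)\in I_j(x)$ for all $x$ and $j$.

(i). Under the null, $\phi^\circ(p)=\sum_j\int_0^\infty\gamma_{j,p}(S_j)\dd x$ is finite and nonpositive on $J$. On $\mathcal E$ we have $\phi^-\le\phi^\circ\le\phi^+\wedge0$, so the second condition in \eqref{eq.rule} is not met. The process
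\[
\check\phi^\dagger(p)=\sum_j\int_0^\infty\gamma_{j,p}\big(\mathbb U_j^*(S_j(x))\big)\dd x
\]
is independent of the data and has the same law as $\check\phi$. On $\mathcal E$,
\[
\check\phi^\dagger=(\check\phi^\dagger-\phi^\circ)+\phi^\circ\le R^*+(\phi^+\wedge0).
\]
Since $\F_J$ is monotone, $\bar c\ge c_n^\circ$ on $\mathcal E$, where $c_n^\circ$ is the nonrandom $1-\alpha+\beta$ quantile of $\F_J(\check\phi)$. The rejection probability is therefore at most $\beta+\PP(\F_J(\check\phi)>c_n^\circ)\le\alpha$.

(ii). There is $p<1$ with $\Lambda_2(p)>\Lambda_1(p)$. For $w=u$, this follows by monotone convergence if the null is violated at one. For large $n$ we have $p\in J$. For each $\zeta>0$, the Glivenko--Cantelli theorem shows that, with probability tending to one,
\[
\phi^-(p)\ge\int_0^\infty g_p((S_2-\zeta)_+)\dd x-\int_0^\infty g_p((S_1+\zeta)\wedge H)\dd x .
\]
As $\zeta\downarrow0$, the first integral increases to $\Lambda_2(p)$, and the second tends to $\Lambda_1(p)<\infty$ by dominated convergence. Indeed, for $w=d$ its integrand is at most $H^2$. For $w=u$ and $\zeta<(1-p)/2$, its integrand vanishes outside a fixed bounded interval. Hence $\PP(\phi^-(p)>0)\to1$.

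(iii). Let the pairs $P_t$ be supported on $[0,M]$. We split the integrals at $M_j$, and use \eqref{eq.g} and $H\wedge(\kappa/n_1)\le\kappa\{H\wedge(1/n_1)\}$. This gives
\[
\phi^-(0)\ge\hat\phi(0)-M(\varepsilon_1+\varepsilon_2+3\kappa/n_2)-\kappa^2b_H(n_1).
\]
Under $P_{t_n}$ we have $\hat\phi(0)=t_nf(0)+O_p(T_n^{-1/2})$, with $f(0)>0$. The claim follows.

(iv). Now $\PP(\mathcal E)\to1$, and we work on $\mathcal E$. The moment condition and $\kappa=O(\log T_n)$ give $\varepsilon_jM_j=o_p(1)$. The sample means $\bar X_j=\int_0^\infty\hat S_j\dd x$ are $O_p(1)$. By \eqref{eq.g},
\begin{equation}\label{eq.trim}
|\gamma_{2,p}(s)-g_p(s)|\le3\kappa s/n_2 .
\end{equation}
Also, $\hat\phi^u$ vanishes at zero and is Lipschitz with constant $\bar X_1+\bar X_2$. Thus neither the trimming nor the restriction to $J$ matters to first order:
\begin{equation}\label{eq.stat}
T_n^{1/2}\F_J(\check\phi)=T_n^{1/2}\F(\hat\phi)+o_p(1).
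\end{equation}
By \eqref{eq.JSH} and $\beta\to0$, it follows that $T_n^{1/2}\bar c\ge T_n^{1/2}c_n^\circ\to c$.

For the reverse bound, realize the bootstrap as $\hat S_j^*=\mathbb U_j^*\circ\hat S_j$, and put $\Delta_j(s)=\mathbb U_j^*(s)-s$. Donsker's theorem gives
\[
\Vert\Delta_j\Vert_\infty=O_p(n_j^{-1/2})\quad\text{and}\quad\eta_j:=\sup_{|s-s'|\le\varepsilon_j}|\Delta_j(s)-\Delta_j(s')|=o_p(n_j^{-1/2}).
\]
For $x<M_j$, every $s\in I_j(x)$ is within $\varepsilon_j$ of $\hat S_j(x)$. For $j=1$, this uses $H\ge S_1\ge\hat S_1-\varepsilon_1$. The derivative $\gamma_{j,p}'$ is $1$-Lipschitz, and $|\gamma_{j,p}'(s)|\le s$. By Taylor's formula, replacing $s$ with $\hat S_j(x)$ changes $\gamma_{j,p}(\mathbb U_j^*(s))-\gamma_{j,p}(s)$ by at most
\[
\Vert\Delta_j\Vert_\infty^2+\varepsilon_j\Vert\Delta_j\Vert_\infty+\hat S_j(x)\eta_j .
\]
The integral of this bound over $[0,M_j)$ is $o_p(n_j^{-1/2})$.

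For $x\ge M_2$, the second integrand in $R^*$ vanishes if $\mathbb U_2^*(\kappa/n_2)\le3\kappa/n_2$. This event has probability tending to one by Chebyshev's inequality. For $x\ge M_1$, the first integrand is at most $g_p(H(x)\wedge(\kappa/n_1))$. If $w=u$ and $p\in J$, this is zero. If $w=d$, its integral is at most $\kappa^2b_H(n_1)=o(T_n^{-1/2})$. Using \eqref{eq.trim} again, we obtain, uniformly on $J$,
\[
R^*\le\hat\phi^*-\hat\phi+o_p(T_n^{-1/2})\quad\text{and}\quad\phi^+\le\check\phi+\varepsilon_1M_1+\varepsilon_2M_2=\phi+o_p(1).
\]
For $\zeta>0$, let $B_\zeta=\{p:\phi(p)\ge-\zeta\}$. The last display implies
\[
T_n^{1/2}\F_J\big(R^*+(\phi^+\wedge0)\big)\le\F_{B_\zeta}\big(T_n^{1/2}(\hat\phi^*-\hat\phi)\big)+o_p(1).
\]
The conditional law of the right side converges in probability to that of $\F_{B_\zeta}(\mathbb G)$, which decreases to $\F_{B_0}(\mathbb G)$ as $\zeta\downarrow0$. For any $c'>c$, we can therefore choose $\zeta$ with $\PP(\F_{B_\zeta}(\mathbb G)<c')>1-\alpha$. Since $\beta\to0$, we get $\PP(T_n^{1/2}\bar c\le c')\to1$. Thus $T_n^{1/2}\bar c\to_pc$.

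By \eqref{eq.JSH}, \eqref{eq.stat} and the continuity of the limit law at $c$, both tests agree with the rule $1\{T_n^{1/2}\F(\hat\phi)>c\}$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.summary}]
Part (i) and the first assertion of (ii) follow from Proposition \ref{prop.lower} and Proposition \ref{prop.exact}(i)--(iii). For every $\zeta>0$,
\[
n^{1/2}b_H(n)\le\zeta+n^{1/2}\int_{\zeta n^{3/2}}^\infty H(x)^2\dd x .
\]
So $n^{1/2}b_H(n)$ is bounded if $H(x)=O(x^{-2/3})$, and tends to zero if $H(x)=o(x^{-2/3})$. Conversely, $n=\lceil1/H(x)\rceil$ gives $n^{1/2}b_H(n)\ge xn^{-3/2}\ge x\{H(x)/2\}^{3/2}$. This completes (ii).

For (iii), if $H(x)=o(x^{-2/3})$, apply Proposition \ref{prop.exact}(i) and (iv) with $\kappa_n\to\infty$ sufficiently slowly. Otherwise, let $P$ and $t_n$ be as in Proposition \ref{prop.critical}. By contiguity, tests asymptotically equivalent to the bootstrap test at $P$ satisfy $\pi_n(P_{t_n})-\pi_n^B(P_{t_n})\to0$. By that proposition, they cannot have finite sample size control.
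\end{proof}

\end{document}
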